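# Exponential lower bounds for revealing perfect adaptation by finite rewriting and parameter-free changes of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blom and Mooij identify perfect adaptation by applying the causal ordering algorithm to the equilibrium equations of a dynamical system. Where their criterion fails, they repair it by rewriting the equations or changing the variables. We determine the worst-case cost of this repair for mass-action models with at most two reactants per reaction. We allow any continuously differentiable change of variables that keeps the output and does not involve the rate constants or the input. We allow equations to be combined using multipliers from any finite-dimensional space of functions of the state, with arbitrary dependence on the parameters. We construct a stable, robustly adapting network with $3m+2$ species for which every successful repair of this kind contains an equation with more than $2^{m-1}$ terms, in every basis of functions. Conversely, near a generic nondegenerate equilibrium of a robustly adapting model with $n$ species, one new equation with at most $2^n+1$ terms suffices.

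## 1 Introduction

Graphical criteria are useful because they let us draw conclusions about a model without solving it. Blom and Mooij [1] give such a criterion for *perfect adaptation*, the return of a variable to its original value after a persistent change of an input. The variable should be reachable from the input in a graph built from the differential equations, and unreachable in a graph built from the equilibrium equations.

The criterion depends on how the model is written down. Blom and Mooij exhibit two adapting systems that it misses. They handle the first by adding two equations, and the second by dividing equations by a concentration and introducing a ratio as a new variable [1, Appendices D and E]. They leave open how to treat other systems that escape the criterion, and how much structure nonlinear changes of variables can uncover.

In this work we show how far these two devices can be taken. We consider changes of variables that keep the output and do not involve the parameters. We combine them with *finite* rewritings, whose multipliers lie in a finite-dimensional space of functions of the state. Our main result is a mass-action network with $3m+2$ species and $6m+4$ reactions that adapts on an open set of rate constants, but for which any such reformulation needs an equation with more than $2^{m-1}$ terms before causal ordering reveals the adaptation. For 101 species this is more than four billion terms. The bound is unconditional, and it holds even if the reformulation is only required to work locally.

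The network adapts because its equilibria have a projective symmetry. This symmetry preserves the output, but essentially no other parameter-free function of the state, so that changing variables does not help. We also prove a local exponential upper bound for models with nondegenerate equilibria and at most two reactants per reaction. For these models and reformulations, the worst-case cost with at most $n$ species is therefore $2^{\Theta(n)}$.

## 2 Background

We first recall causal ordering and fix the class of models. We then discuss earlier work.

### 2.1 Causal ordering

A set of equations defines a bipartite graph that joins each equation to the variables on which it depends. Suppose that this graph has a perfect matching. The causal ordering algorithm [2, 3] groups equations and variables into *clusters*, which are the diagonal blocks of the finest block triangular form of the system. Each cluster has as many equations as variables. The *causal ordering graph* has an edge from a variable or input to another cluster whenever it appears in an equation of that cluster. A directed path may move freely within a cluster.

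The equations are *uniquely solvable with respect to this graph* if each cluster determines its own variables uniquely from those that point to it. The clusters can then be solved in topological order. Hence the equilibrium value of a variable does not depend on the input if no directed path leads from the input to it [1, Lemma 1]. This is the part of the criterion of [1] that we study.

### 2.2 Mass-action models

A *mass-action model* with $n$ species and $R$ reactions is a system

$$\dot x=f(x;k,I)=\Gamma\,\big(k_e\,\mu_e(x,I)\big)_{e=1}^R .$$

Here $x\in\mathbb R^n_{>0}$ lists the concentrations, $I>0$ is the input, $k\in\mathbb R_{>0}^R$ lists the rate constants, and $\Gamma$ is the stoichiometric matrix. The monomial $\mu_e$ is the product of the reactant concentrations of reaction $e$, and $k_e\mu_e$ is its *flux*. The model is *quadratic* if each reaction has at most two reactants. We write $x=(x',Y)$, where $Y=x_n$ is the output.

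An *operating region* is a product $U=K\times\mathcal I$ of a nonempty open box of rate constants and a nonempty open interval of inputs, together with a smooth branch $x^*(k,I)$ of positive equilibria at which $\partial f/\partial x$ is invertible. We call adaptation *robust* if $Y^*(k,I)$ is independent of $I$ throughout such a region. All rate constants vary independently, so fine-tuning is excluded.

### 2.3 Related work

Hirono, Gupta and Khammash [4] characterize the adaptation that holds regardless of the kinetics. Under mass action, further robustness can be derived algebraically. Karp *et al.* [5] use linear combinations of the equilibrium equations, and Araujo and Liotta [6] also multiply such combinations by monomials. Both operations belong to the class that we consider. García Puente *et al.* [7] show by examples that several ideal-theoretic tests for concentration robustness are incomplete.

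The closest results are the following two. Feliu, Henriksson and Pascual-Escudero [8, Theorem B] show that, for nondegenerate networks, generic local concentration robustness is equivalent to a rank condition, and also to the existence of a polynomial equation in the robust species alone. Our upper bound is a quantitative version of the latter statement, adapted to causal ordering. Feliu and Henriksson [9] show that all scaling symmetries of the equilibria become visible after row reduction. The symmetry that we use is not a scaling.

It is well known that eliminating variables can raise the degree exponentially. This alone gives no lower bound for causal ordering, which can leave a large cluster unsolved or move to better coordinates. We know of no earlier lower bound that accounts for these two possibilities.

Some of our ingredients come from elsewhere. Borcea and Streinu [10] glue triangular prisms to obtain frameworks with exponentially many realizations. Subset sums are a standard source of lower bounds for algebraic proofs [11, 12]. The parametrization of equilibria by fluxes and concentrations is classical; see [8].

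## 3 Reformulations

In this section we formalize the repairs used in [1], starting with a small example.

**Example.** The feed-forward loop known as the sniffer [13] has equilibrium equations

$$f_B=k_1I-k_2B,\qquad f_Y=k_3I-k_4BY .$$

Its causal ordering graph has a path from $I$ to $Y$. Replacing $f_Y$ by

$$(k_3f_B-k_1f_Y)/B=k_1k_4Y-k_2k_3$$

removes this path. The new equation has two terms.

**Definition.** A *reformulation* on an operating region $U$ consists of:

1. a $C^1$ diffeomorphism $\varphi$ from an open set $\Omega\supseteq x^*(U)$ onto an open box, which satisfies $\varphi_n(x)=Y$ and does not depend on $(k,I)$;
2. equations $g_i=\sum_jM_{ij}(x;k,I)f_j(x;k,I)$ for $i=1,\dots,n$, where all the functions $M_{ij}(\,\cdot\,;k,I)$ lie in one finite-dimensional space $V$ of real functions on $\Omega$.

The reformulation *reveals the adaptation* if the equations $g_i=0$, written in the variables $z=\varphi(x)$, have a perfect matching, are uniquely solvable on $\varphi(\Omega)$ with respect to their causal ordering graph for all $(k,I)\in U$, and give no directed path from $I$ to $Y$.

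The *length* of an equation $g$ is the dimension of the span of the functions $g(\,\cdot\,;k,I)$, for $(k,I)\in U$.

Equivalently, the length is the least number of terms in any expression $g=\sum_s c_s(k,I)\,b_s(x)$, with arbitrary functions $c_s$ and $b_s$. It is invariant under changes of variables and reparametrizations. For a polynomial it is at most the number of monomials in $x$.

We assume no regularity of the multipliers, either in the state or in the parameters. Products of finite-dimensional spaces of functions span finite-dimensional spaces, so the definition also covers any finite sequence of such rewritings and changes of variables.

Both restrictions have a reason. Without the space $V$, one could solve the model and adopt $Y-Y^*(k)=0$ as an equation, since it is locally a smooth combination of the $f_j$. This would presuppose the conclusion that the graph is meant to deliver. As for $\varphi$, rate constants serve as exogenous random variables in [1], and a variable that involves them cannot be computed from the measured state.

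## 4 A cascade with a hidden symmetry

We now construct the network, prove that it adapts, and show that the output is essentially the only function of its state that does so.

### 4.1 Dynamical model

Fix $m\ge2$ and consider layers $(A_j,B_j,C_j)$ for $j=0,\dots,m$. The concentrations $A_0=1$ and $B_0=I$ are imposed externally. The remaining ones and the output $Y$ are the $3m+2$ species. The reactions are listed below, where $A_{m+1}$ means $Y$ and $B_{m+1}$ is omitted. Each reaction has its own rate constant.

| Flux | Reaction | Range |
|---|---|---|
| $p_j$ | $A_j+B_j\to B_j+C_j+A_{j+1}$ | $0\le j\le m$ |
| $q_j$ | $B_j+C_j\to 2C_j+B_{j+1}$ | $0\le j\le m$ |
| $r_j$ | $A_j+C_j\to A_j$ | $0\le j\le m$ |
| $\alpha_j$ | $A_{j-1}+A_j\to A_{j-1}+Y$ | $1\le j\le m$ |
| $\beta_j$ | $B_{j-1}+B_j\to B_{j-1}+A_j$ | $1\le j\le m$ |
| $\gamma_j$ | $C_{j-1}+C_j\to C_{j-1}+C_j+B_j$ | $1\le j\le m$ |
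| $k_YB_mY$ | $B_m+Y\to B_m$ | |

The differential equations are

$$
\begin{aligned}
\dot A_j&=p_{j-1}+\beta_j-\alpha_j-p_j &&(1\le j\le m),\\
\dot B_j&=q_{j-1}+\gamma_j-\beta_j-q_j &&(1\le j\le m),\\
\dot C_j&=p_j+q_j-r_j &&(0\le j\le m),\\
\dot Y&=\alpha_1+\dots+\alpha_m+p_m-k_YB_mY .
\end{aligned}\tag{1}
$$

Each layer depends only on itself and on the preceding layer. We call this model the *cascade*.

### 4.2 The symmetry

For each reaction other than the last, draw an edge $v\to w$ from its first reactant to its second, and write its flux as $k_{vw}x_vx_w$. The edges form a stack of triangular prisms.

**Lemma 1.** *A real vector $x$ is an equilibrium of (1) if and only if there are numbers $a_v$, with $a_{A_0}=0$, such that*

$$k_{vw}x_vx_w=a_w-a_v\ \text{ for every edge } v\to w,\qquad k_YB_mY=a_{B_m}.\tag{2}$$

*Proof.* Substituting (2) into (1) makes every right-hand side vanish. Conversely, put

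$$a_{A_j}=\alpha_1+\dots+\alpha_j,\qquad a_{B_j}=a_{A_j}+p_j,\qquad a_{C_j}=a_{B_j}+q_j .$$

This gives (2) for the fluxes $\alpha_j,p_j,q_j$. The equilibrium equations of $A_j$, $B_j$ and $C_j$ then give it for $\beta_j$, $\gamma_j$ and $r_j$, respectively. The equation of $Y$ is the last condition. ∎

We call the numbers $a_v$ *potentials*. For small $s$, consider the transformation

$$x_v\mapsto\frac{x_v}{1+sa_v},\qquad a_v\mapsto\frac{a_v}{1+sa_v},\qquad Y\mapsto Y.\tag{3}$$

It divides both sides of an edge condition by $(1+sa_v)(1+sa_w)$, and both sides of the last condition by $1+sa_{B_m}$. It also fixes $A_0=1$. It therefore maps an equilibrium with input $I$ to one with input $I/(1+sa_{B_0})$, leaving the rate constants and the output unchanged.

### 4.3 Equilibria and perfect adaptation

**Theorem 1.** *The cascade has an operating region $U_0=K_0\times\mathcal I_0$ on which the following hold.*

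1. *There are exactly $2^m$ real equilibria with nonzero coordinates. They form smooth branches $x^\sigma$, indexed by $\sigma\in\{\pm1\}^m$, where layer $j$ of $x^\sigma$ has sign $\sigma_j$. Their outputs $Y^\sigma$ are pairwise distinct.*
2. *Exactly one of them, $x^*$, is positive, and it is locally exponentially stable.*
3. *$Y^*$ does not depend on $I$, while every step change of $I$ from equilibrium makes $Y(t)$ nonconstant.*

*In particular, $Y$ adapts perfectly and robustly to all sufficiently small steps.*

*Proof.* Define a base point $k^\circ$ by giving $p_j$ and $q_j$ rate constant $1$, giving $r_j$ rate constant $2$, giving $\alpha_j,\beta_j,\gamma_j$ rate constant $2^{j+1}$, and setting $k_Y=1$. Take $I=1$.

For $\sigma\in\{\pm1\}^m$, put $\sigma_0=1$ and $A_j=B_j=C_j=\sigma_j$. Then

$$p_j=q_j=1,\qquad r_j=2,\qquad \alpha_j=\beta_j=\gamma_j=\eta_j:=\sigma_{j-1}\sigma_j2^{j+1}.$$

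We obtain an equilibrium by taking

$$Y^\sigma=\sigma_m(1+\eta_1+\dots+\eta_m).\tag{4}$$

These odd integers are distinct. Indeed, the residue of $Y^\sigma$ modulo $4$ determines $\sigma_m$, and the sum $\sum_j\eta_j$ then determines the signs of its terms, hence $\sigma$.

The Jacobian at these equilibria is block triangular. Its diagonal blocks are $-1$ for $C_0$, $-\sigma_m$ for $Y$, and $\sigma_jT(\eta_j)$ for layer $j\ge1$, where

$$T(\eta)=\begin{pmatrix}-\eta-1&\eta-1&0\\0&-\eta-1&\eta-1\\-1&2&-1\end{pmatrix}.$$

The characteristic polynomial of $T(\eta)$ is

$$\lambda^3+(2\eta+3)\lambda^2+\big((\eta+1)^2+4\big)\lambda+4 .$$

Thus all blocks are invertible. For $\eta>0$ the Routh–Hurwitz criterion shows that $T(\eta)$ is stable. The implicit function theorem gives branches $x^\sigma$ on a box $U_0$ around $(k^\circ,1)$. We choose $U_0$ so small that the signs, the distinctness of the outputs, and the stability of the positive branch persist.

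Next we show that there are no other equilibria with nonzero coordinates. The equation for $C_0$ has at most one solution, and the other species determine $Y$. It suffices to show that, given the earlier layers, there are at most two possibilities for layer $j$.

Attach to each vertex the vector $u_v=(1/x_v,\,a_v/x_v)$. By (2), $\det(u_v,u_w)=k_{vw}$ on every edge. Let $u_1,u_2,u_3$ be the vectors of layer $j-1$, which are pairwise independent, and let $w_1,w_2,w_3$ be those of layer $j$. The determinants $\det(u_i,w_i)$ and $\kappa_{il}=\det(w_i,w_l)$, for $i<l$, are prescribed rate constants. As for any three vectors in the plane,

$$\kappa_{23}w_1-\kappa_{13}w_2+\kappa_{12}w_3=0 .$$

This relation and the three conditions on $\det(u_i,w_i)$ are linear in $(w_1,w_2,w_3)$. Two of their solutions differ by $(t_1u_1,t_2u_2,t_3u_3)$, where

$$\kappa_{23}t_1u_1-\kappa_{13}t_2u_2+\kappa_{12}t_3u_3=0 .$$

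So the solutions lie on a line, in a direction with all $t_i\ne0$. On this line, $\det(w_1,w_2)=\kappa_{12}$ is a quadratic equation with leading coefficient $t_1t_2\det(u_1,u_2)\neq0$. This proves statements 1 and 2.

At $x^*$ we have $a_{B_0}=p_0>0$. Differentiating (3) at $s=0$ gives

$$\frac{\partial x_v^*}{\partial I}=\frac{a_vx^*_v}{a_{B_0}I}\quad(v\ne Y),\qquad \frac{\partial Y^*}{\partial I}=0.\tag{5}$$

Finally, start at $x^*(k,I)$ and change the input to $I'\neq I$. Initially only $C_0$, $A_1$ and $B_1$ can have nonzero derivatives. Since $m\ge2$, only $A_1$ among these appears in $\dot Y$. Evaluating the fluxes before the step, we find

$$\ddot Y(0)=\frac{\alpha_1+\alpha_2}{A_1}\,(p_0+\beta_1)\,\frac{I'-I}{I}\ne0 .$$

This proves statement 3. ∎

### 4.4 Absence of other adapting variables

In [1, Appendix E], a change of variables succeeds because a ratio of two concentrations adapts along with the output. The cascade has no such auxiliary quantity.

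**Lemma 2.** *Let $U\subseteq U_0$ be an operating region, and let $\psi$ be a $C^1$ function on an open set containing $x^*(U)$. Suppose that $\psi(x^*(k,I))$ is independent of $I$ on $U$. Then $\partial\psi/\partial x_v=0$ on $x^*(U)$ for every species $v\ne Y$.*

*Proof.* Fix $(k,I)\in U$, and let $x=x^*(k,I)$ have potentials $a$. Take any $\tilde a$ close to $a$ with $\tilde a_{A_0}=0$. Keeping $x$ and $I$ fixed, solve (2) with potentials $\tilde a$ for new rate constants $\tilde k$. Then $(\tilde k,I)\in U$, and $x=x^*(\tilde k,I)$ by Lemma 1 and uniqueness. By (5) and the chain rule,

$$\sum_{v\ne Y}\tilde a_v\,x_v\,\frac{\partial\psi}{\partial x_v}(x)=0,$$

where the sum runs over species. This linear form in $\tilde a$ vanishes on an open set, so all its coefficients vanish. ∎

## 5 The cost of revealing perfect adaptation

We first state the lower bound and the upper bound. We then derive consequences for faithfulness and for algebraic certificates.

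### 5.1 Lower and upper bounds

Our main result is the following.

**Theorem 2.** *Let $U\subseteq U_0$ be any operating region of the cascade. Every reformulation on $U$, in the sense of Section 3, that reveals the adaptation contains an equation of length greater than $2^{m-1}$. Its space of multipliers satisfies $\dim V>2^{m-1}/(6m+4)$.*

*Proof.* See Appendix A. ∎

The proof has three steps. Lemma 2 forces $Y$ to be determined by a single equation in $Y$ alone. Linear algebra replaces this equation by a polynomial one without increasing its length. The polynomial equation must then hold at all $2^m$ equilibria of Theorem 1, although only one of them is physically meaningful.

Up to the constant in the exponent, no quadratic model is worse.

**Theorem 3.** *Suppose that a quadratic mass-action model with $n$ species has an operating region on which $Y^*$ is independent of $I$. Then some smaller operating region admits a reformulation that reveals the adaptation. It keeps the variables and replaces a single equation by a polynomial in $Y$ of degree at most $2^n$, and thus of length at most $2^n+1$.*

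*Proof.* See Appendix B. ∎

The equations that are kept are quadratic, so they have length $O(n^2)$. Together, Theorems 2 and 3 give the worst-case length $2^{\Theta(n)}$ stated in the introduction.

### 5.2 Consequences

The *Markov ordering graph* has an edge $v\to w$ whenever $v$ points to the cluster of the variable $w$ in the causal ordering graph [3]. Blom and Mooij use it to read off independences at equilibrium.

**Corollary 1.** *Let the input and the rate constants of the cascade be independent random variables with values in an operating region $U\subseteq U_0$. Consider a reformulation on $U$ that has a perfect matching, is uniquely solvable with respect to its causal ordering graph, and has equations of length at most $2^{m-1}$. The equilibrium distribution is not faithful to its Markov ordering graph.*

*Proof.* The output $Y^*$ is a function of $k$, so it is independent of $I$. By Theorem 2 the causal ordering graph has a directed path from $I$ to $Y$. Hence so does the Markov ordering graph, and the two are $d$-connected. ∎

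A long equation might still have a short arithmetic circuit. For polynomial equations, a standard conjecture excludes this. Let $\tau(P)$ be the least number of additions, subtractions and multiplications needed to compute $P$ from $1$ and its variables. The $\tau$-conjecture of Shub and Smale [14] asserts that, for some constant $c$, every nonzero $Q\in\mathbb Z[Y]$ has at most $(1+\tau(Q))^c$ integer roots.

**Corollary 2.** *Let $P\in\mathbb R[Y,k]$ be nonzero, and suppose that $P(Y^*(k),k)=0$ on a nonempty open subset of $K_0$. Then $\deg_YP\ge2^m$. If moreover $P$ has integer coefficients and $P(\,\cdot\,,k^\circ)\ne0$, then the $\tau$-conjecture implies $\tau(P)\ge2^{\Omega(m)}$.*

*Proof.* By Lemma 4 in Appendix B, $P$ vanishes at every equilibrium with nonzero coordinates. So $P(\,\cdot\,,k)$ has $2^m$ distinct roots for every $k\in K_0$, which gives the degree bound. At $k^\circ$ these roots are the integers (4), and computing $k^\circ$ takes $O(m)$ operations. ∎

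## 6 Discussion and conclusion

For quadratic mass-action models with nondegenerate equilibria, finite rewriting makes the equilibrium criterion of Blom and Mooij locally complete. In the worst case it does so only at exponential cost, and no parameter-free change of variables removes that cost. The network that shows this has a unique positive equilibrium throughout its operating region, and the equilibrium is stable.

Our lower bound concerns this way of identifying adaptation. It does not say that adaptation is hard to decide: the symmetry (3) proves it for the cascade in a few lines, and the rank condition of [8] can be tested at a random point. Nor does it cover changes of variables that involve the rate constants. The quantities $a_v/x_v$ are of that kind and are invariant under (3), so Lemma 2 fails for them. This suggests that a more powerful graphical criterion should allow auxiliary variables that depend on both the state and the parameters.

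## A Proof of Theorem 2

A reformulation is defined only near the positive equilibria and may involve arbitrary functions. The following lemma converts it into an algebraic identity, which can be evaluated elsewhere.

**Lemma 3.** *Let $\Omega'\subseteq\mathbb R^{n-1}$ and $J'\subseteq\mathbb R$ be nonempty open sets. For $k$ in any index set, let $F_k\in\mathbb R[x]^N$ and $d_k\in\mathbb R^L$. Suppose that functions $b:\Omega'\times J'\to\mathbb R^N$ and $\chi:J'\to\mathbb R^L$ satisfy*

$$F_k(x)\cdot b(x)=d_k\cdot\chi(Y)\qquad\text{for all $k$ and all }x=(x',Y)\in\Omega'\times J'.$$

*Then there are $y_0\in J'$, $\pi\in\mathbb R[Y]^L$ and $\xi\in\mathbb R(x)^N$ such that $\pi(y_0)=\chi(y_0)$ and $F_k\cdot\xi=d_k\cdot\pi$ for all $k$.*

*Proof.* Choose $F_{k_1},\dots,F_{k_\rho}$ forming a basis of the span of all the $F_k$ over the field $\mathbb R(x)$. For each $k$, choose polynomials $\Delta_k\neq0$ and $\lambda_{ki}$ with

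$$\Delta_kF_k=\sum_i\lambda_{ki}F_{k_i},$$

and put

$$E_k=\Delta_kd_k-\sum_i\lambda_{ki}d_{k_i}\in\mathbb R[x]^L .$$

Taking the inner product of the first identity with $b$ gives $E_k(x',y)\cdot\chi(y)=0$ on $\Omega'\times J'$. For fixed $y$, this is a polynomial in $x'$ that vanishes on an open set. Expand each $E_k$ in monomials of $x'$. Every coefficient $e\in\mathbb R[Y]^L$ in these expansions then satisfies $e(y)\cdot\chi(y)=0$ for all $y\in J'$.

Let $E(Y)$ be a matrix whose rows are a maximal subset of these coefficients that is independent over $\mathbb R(Y)$. If there are no rows, take any $y_0\in J'$ and let $\pi=\chi(y_0)$. Otherwise choose a maximal minor of $E$ and a point $y_0\in J'$ at which it is nonzero. Set the entries of $\pi$ outside the columns of this minor equal to those of $\chi(y_0)$, and solve $E\pi=0$ for the others by Cramer's rule. Since $E(y_0)\chi(y_0)=0$, the solution takes the value $\chi(y_0)$ at $y_0$. Multiply it by the minor, normalized to equal $1$ at $y_0$, to make it polynomial.

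In both cases $E_k\cdot\pi=0$ for every $k$. By independence of the $F_{k_i}$, there is $\xi\in\mathbb R(x)^N$ with $F_{k_i}\cdot\xi=d_{k_i}\cdot\pi$ for all $i$. Then

$$\Delta_kF_k\cdot\xi=\sum_i\lambda_{ki}\,d_{k_i}\cdot\pi=\Delta_k\,d_k\cdot\pi ,$$

and we may cancel $\Delta_k$. ∎

*Proof of Theorem 2.* Consider a reformulation on $U=K\times\mathcal I$ that reveals the adaptation.

**Step 1: the output has its own equation.** Suppose that no directed path leads from $I$ to $z_s$. The unique solution of the rewritten system is $\varphi(x^*(k,I))$, so $\varphi_s(x^*(k,I))$ is independent of $I$. By Lemma 2, the gradient of $\varphi_s$ at an equilibrium is a multiple of the gradient of $\varphi_n=Y$. Since $\varphi$ is a diffeomorphism, $s=n$.

Every variable other than $Y$ is therefore reachable from $I$. None of them can lie in the cluster of $Y$ or point to it, and $I$ cannot point to it either. The cluster thus contains a single equation, of the form $g_k(Y)=0$. By unique solvability, $Y^*(k)$ is the only zero of $g_k$ in the range of $Y$. Let $L$ be the length of this equation.

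**Step 2: passing to polynomials.** Fix an input $I_0\in\mathcal I$, which we suppress from the notation, and an open box $\Omega'\times J'\subseteq\Omega$. Let $\chi$ list a basis of the span of the $g_k$, and let $b$ list a basis of $V$. On this box,

$$d_k\cdot\chi(Y)=g_k(Y)=F_k(x)\cdot b(x),$$

where $d_k\in\mathbb R^L$ and each entry of $F_k$ is a real linear combination of the polynomials $f_j(\,\cdot\,;k,I_0)$.

Apply Lemma 3 and put $G_k=d_k\cdot\pi\in\mathbb R[Y]$. All these polynomials lie in the space $\Pi$ spanned by the entries of $\pi$, whose dimension $L'$ is at most $L$. Since $G_k(y_0)=g_k(y_0)$,

$$G_k\ne0\quad\text{whenever }Y^*(k)\ne y_0.\tag{6}$$

Let $D\in\mathbb R[x]$ be a nonzero common denominator of $\xi$. In the polynomial identity $DG_k=F_k\cdot(D\xi)$, the right-hand side vanishes at every real equilibrium. Hence

$$G_k(Y^\sigma(k))=0\quad\text{whenever }D(x^\sigma(k))\ne0.\tag{7}$$

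We can choose $\bar k\in K$ with $D(x^\sigma(\bar k))\neq0$ for all $\sigma$. To see this, start from any $k\in K$ and take $t\in\mathbb R^n$ near $(1,\dots,1)$. Replacing each $k_e$ by $k_e/\mu_e(t,1)$ replaces $x^\sigma(k)$ by the coordinatewise product $t\circ x^\sigma(k)$, because all fluxes are preserved. The coordinates of $x^\sigma(k)$ are nonzero, so $\prod_\sigma D(t\circ x^\sigma(k))$ is a nonzero polynomial in $t$. Choose $t$ outside its zero set.

**Step 3: counting roots.** Put $c_\sigma=Y^\sigma(\bar k)$. These are $2^m$ distinct nonzero real numbers. Dividing $\bar k_Y$ by $\theta$ multiplies every $Y^\sigma$ by $\theta$ and leaves the other coordinates unchanged. By (6), (7) and continuity, for all $\theta$ near $1$ with at most one exception, some nonzero member of $\Pi$ vanishes at all the points $\theta c_\sigma$.

Choose a basis $Q_1,\dots,Q_{L'}$ of $\Pi$ consisting of monic polynomials of distinct degrees $e_1,\dots,e_{L'}$. The matrix $\big(Q_s(\theta c_\sigma)\big)_{\sigma,s}$ has dependent columns for infinitely many $\theta$. Its minors are polynomials in $\theta$, so the columns are dependent for every $\theta$. Dividing column $s$ by $\theta^{e_s}$ and letting $\theta\to\infty$, we find that $\big(c_\sigma^{e_s}\big)_{\sigma,s}$ has dependent columns.

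Thus some nonzero polynomial with at most $L'$ monomials vanishes at all the $c_\sigma$. By Descartes' rule of signs, it has at most $L'-1$ positive and at most $L'-1$ negative roots. Therefore

$$L\ge L'\ge2^{m-1}+1 .$$

Finally, every rewritten equation lies in the span of the products of the $6m+4$ reaction monomials with a basis of $V$. This gives $L\le(6m+4)\dim V$. ∎

## B Proof of Theorem 3

We first show that every polynomial identity satisfied by the equilibria can be obtained by a finite rewriting.

**Lemma 4.** *Consider a mass-action model with an operating region $U$. If $P\in\mathbb R[x,k,I]$ vanishes on the graph of $x^*$ over $U$, then $P=\sum_jM_jf_j$ with $M_j\in\mathbb R[x^{\pm1},I^{\pm1},k]$.*

*Proof.* The Jacobian is invertible, so $\Gamma$ has a right inverse $\Gamma^+$. Put $\delta_e=(\Gamma^+f)_e/\mu_e$. Since $f$ is linear in $k$, we have $f(x;k-\delta,I)=0$ identically.

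Near a point of the graph, $\delta$ is small, and local uniqueness of the equilibrium gives $x=x^*(k-\delta,I)$. So the Laurent polynomial $P(x,k-\delta,I)$ vanishes on an open set, and hence identically. It follows that

$$P=P(x,k,I)-P(x,k-\delta,I)$$

lies in the ideal generated by the $\delta_e$, which is contained in the ideal generated by the $f_j$. ∎

*Proof of Theorem 3.* Fix an input $I_0$ of the operating region. The analytic branch $x^*(\,\cdot\,,I_0)$ is a nonsingular zero of $n$ polynomials of degree at most two over the field $\mathbb R(k)$. Nonsingular zeros are algebraic over this field, and by Bézout's theorem there are at most $2^n$ of them. They include all conjugates of $x^*$. Hence the minimal polynomial of $Y^*$ has degree at most $2^n$. Clear its denominators to obtain $P\in\mathbb R[Y,k]$.

Since $Y^*$ is independent of $I$, the polynomial $P$ vanishes on the whole graph of $x^*$. Lemma 4 gives $P=\sum_jM_jf_j$. As functions of $x$, these multipliers lie in the span of finitely many Laurent monomials.

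By minimality, $\partial_YP(Y^*(k),k)$ is not identically zero. Choose a point of the operating region where it is nonzero. At the corresponding equilibrium,

$$0\ne\nabla_xP=\sum_jM_j\nabla_xf_j ,$$

so some $M_j$ is nonzero there. Replace $f_j$ by $P$. The new system has an invertible Jacobian at this equilibrium, and hence a perfect matching. The equation $P$ contains neither $I$ nor any species other than $Y$. It therefore forms a cluster with $Y$ that cannot be reached from $I$.

The Jacobian is block triangular with respect to the clusters, so its diagonal blocks are invertible. Apply the implicit function theorem to the clusters in reverse topological order, each time shrinking the ranges of the earlier variables and of the parameters. This yields a box of states and a smaller operating region on which the new system is uniquely solvable with respect to its causal ordering graph. ∎
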